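\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}

\begin{document}
\title{A Short Proof of Hardness for the Single-Neighbor Public Goods Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Hardness for the Single-Neighbor Game}
\institute{}
\maketitle

\begin{abstract}
In a public goods game on an undirected graph, every node decides whether to produce a good, and its best response is determined by how many of its neighbors do so. Gilboa and Nisan proved that when a node wishes to produce iff exactly one of its neighbors produces, it is NP-complete to decide whether there is a pure Nash equilibrium in which somebody produces. We give a short proof of this theorem by a direct reduction from 3SAT. The graph consists of a triangle for each clause, one additional edge, and one node for each conflicting pair of literals. A local modification of this graph shows that the problem remains NP-complete for maximum degree 3. The previous bound was 13, and for maximum degree 2 the problem is solvable in polynomial time.
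\end{abstract}

\section{Introduction}

A person who gets vaccinated, or a town that cleans up its river, pays a cost and also benefits those nearby. Public goods games on graphs model such decisions: the nodes are agents, and an edge joins two agents who benefit from each other's effort. We consider the version in which the decision is binary, all agents have the same preferences, and nobody is ever indifferent. The preferences then amount to a \emph{pattern} $T$, where $T[k]\in\{0,1\}$ tells an agent whether to produce when $k$ of its neighbors do. Each pattern defines a computational problem.

\vspace{0.1in}
\noindent
{\bf Non-trivial equilibrium for the pattern $T$:} Given an undirected graph, decide whether there is a non-empty set of producers such that every agent acts as $T$ prescribes.
\vspace{0.1in}

Games of this kind go back to Bramoull\'e and Kranton \cite{BK}. Papadimitriou and Peng \cite{PP} classified the patterns by the complexity of equilibrium existence on directed graphs. For undirected graphs they asked, in particular, about the \emph{Single-Neighbor} pattern $[0,1,0,0,0,\ldots]$. Gilboa and Nisan \cite{GN} settled this case, and reduced from it to several families of other patterns. Later, Klimm and Stahlberg \cite{KS} and Gilboa \cite{Gilboa} treated further patterns that begin with $1$. Building on \cite{GN}, Gilboa showed that every non-monotone pattern with finitely many $1$'s is NP-complete under Turing reductions. Our subject is the theorem from which the reductions of \cite{GN} start.

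\vspace{0.1in}
\noindent
{\bf Theorem (Gilboa and Nisan \cite{GN}):} For the Single-Neighbor pattern, deciding whether an undirected graph has a non-trivial pure Nash equilibrium is NP-complete.
\vspace{0.1in}

The only earlier proof that we know of is the original one. It reduces from ONE-IN-THREE 3SAT, using a nine-node clause gadget and three kinds of connecting nodes, which are analyzed in eleven lemmas. We reduce from ordinary 3SAT, using a bare triangle for each clause and one kind of connecting node, and we need two lemmas of a few lines each. The saving comes from joining every connecting node to a common hub. If the hub produces, the connecting nodes are silent and test that the chosen literals are consistent. If it does not, the same nodes rule out every non-trivial equilibrium.

Gilboa and Nisan also observe that their reduction can be carried out with maximum degree 13. Our hub has unbounded degree, but a separate step, which the proof above does not need, removes this drawback and improves their bound.

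\vspace{0.1in}
\noindent
{\bf Theorem:} For the Single-Neighbor pattern, the problem remains NP-complete on graphs of maximum degree 3. Hence it is NP-hard for every pattern that begins with $0,1,0,0$.
\vspace{0.1in}

Several of our ingredients are borrowed. The use of a non-producing node to forbid ``exactly one producer'' among its neighbors comes from the connecting nodes of \cite{GN}. The clause triangles and conflicting pairs come from the textbook reduction of 3SAT to Independent Set, the complement of Karp's reduction to Clique \cite{Karp}. Triangles with exactly two matched nodes also serve as clause gadgets for the related problem of dominating induced matchings; see, e.g., \cite{DIM}. Lowering degrees by stretching nodes into paths and cycles is standard \cite{GJS}, and the equilibria of paths and cycles that we use for this appear as examples in \cite{GN}. The only result we rely on without proof is the NP-completeness of 3SAT.

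Section \ref{section_model} fixes the notation, Section \ref{section_SN} contains the whole of the new proof, and Section \ref{section_degree} lowers the degree to 3.

\section{Model and Notation}
\label{section_model}
A \textit{Public Goods Game} is played on a finite simple undirected graph $G=(V,E)$. We write $N(v)$ for the set of neighbors of $v$, which does not contain $v$. A strategy profile $s$ gives each node $v$ a strategy $s_v\in\{0,1\}$. We call $v$ \textit{active} if $s_v=1$, and \textit{inactive} otherwise.

\begin{definition}
A Best-Response Pattern (BRP) is a sequence $T=[T[0],T[1],\ldots]$ of bits. A node $v$ plays its best response in $s$ if
\[s_v=T\Big[\sum_{u\in N(v)}s_u\Big].\]
If all nodes do so, $s$ is a pure Nash equilibrium (PNE). A PNE with at least one active node is non-trivial (an NTPNE).
\end{definition}

\begin{definition}
For a fixed BRP $T$, NTPNE($T$) is the problem of deciding whether a given graph has an NTPNE with respect to $T$.
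\end{definition}

\begin{definition}
The Single-Neighbor BRP has $T[1]=1$, and $T[k]=0$ for all $k\neq1$.
\end{definition}

Unless stated otherwise, equilibria refer to the Single-Neighbor BRP. Thus, in a PNE, \textit{a node is active iff it has exactly one active neighbor}.

\section{Hardness of the Single-Neighbor Pattern}
\label{section_SN}

\begin{theorem}[\cite{GN}]
For the Single-Neighbor BRP $T$, the problem NTPNE($T$) is NP-complete.
\label{theorem_main}
\end{theorem}

For intuition, consider a triangle on its own. In a non-trivial equilibrium two of its nodes are active and one is not. We will read the inactive node as the literal chosen to satisfy a clause.

We reduce from 3SAT, which is NP-complete \cite{Cook,Karp}: given a CNF formula $\varphi$ with $m\geq1$ clauses, each listing three (not necessarily distinct) literals, decide whether $\varphi$ is satisfiable. The graph $G_\varphi$ has the following nodes and edges, and no others (see Figure \ref{fig_main}).
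\begin{enumerate}
\item For each clause, a triangle of three \textit{Literal Nodes}, one for each of its literals. Two distinct Literal Nodes \textit{conflict} if they lie in the same triangle, or if their literals are negations of each other.
\item A \textit{Hub} $h$, and a leaf $\ell$ adjacent to $h$.
\item For each conflicting pair $\{a,b\}$, a \textit{Guard} $g_{ab}$ adjacent to $h$, $a$ and $b$.
\end{enumerate}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9,
  off/.style={circle,draw,fill=white,inner sep=2.5pt},
  on/.style={circle,draw,fill=black,inner sep=2.5pt}]
\node[on,label=above:{$h$}] (h) at (0,2) {};
\node[on,label=above:{$\ell$}] (l) at (1.3,2) {};
\node[off,label=below right:{$a$}] (a) at (-1,0) {};
\node[on,label=left:{$b$}] (b) at (-2.4,0) {};
\node[on,label=left:{$c$}] (c) at (-1.7,-1) {};
\node[on,label=below left:{$d$}] (d) at (1,0) {};
\node[on] (e) at (2.4,0) {};
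\node[off] (f) at (1.7,-1) {};
\node[off,label=left:{$g_{ab}$}] (g1) at (-1.7,1) {};
\node[off,label=right:{$g_{ad}$}] (g2) at (0,1) {};
\draw (h)--(l) (a)--(b) (b)--(c) (c)--(a) (d)--(e) (e)--(f) (f)--(d);
\draw (g1)--(h) (g1)--(a) (g1)--(b) (g2)--(h) (g2)--(a) (g2)--(d);
\end{tikzpicture}
\caption{\textit{Two clauses, where $a$ and $d$ carry opposite literals. Only two of the Guards are drawn. Black nodes are active.}}
\label{fig_main}
\end{figure}

\begin{lemma}
In every NTPNE of $G_\varphi$, the Hub is active.
\label{lemma_hub}
\end{lemma}
\begin{proof}
Suppose that $h$ is inactive, and that some triangle $\{a,b,c\}$ has an active node $a$. If $b$ is inactive, then $a$ is the only active neighbor of $g_{ab}$. So $b$ or $g_{ab}$ is active, and likewise $c$ or $g_{ac}$ is active. This gives $a$ two active neighbors, which is impossible. Hence all Literal Nodes are inactive. The Guards and $\ell$ then have no active neighbors, so they are inactive too, and the equilibrium is trivial.
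\end{proof}

\begin{lemma}
In every NTPNE of $G_\varphi$, all Guards are inactive, and no two inactive Literal Nodes conflict.
\label{lemma_guards}
\end{lemma}
\begin{proof}
By Lemma \ref{lemma_hub}, $h$ is active, and therefore so is its leaf $\ell$. As $h$ has only one active neighbor, every Guard $g_{ab}$ is inactive. So $h$ cannot be the only active neighbor of $g_{ab}$, which means that $a$ or $b$ is active.
\end{proof}

\begin{proof} \textit{(Theorem \ref{theorem_main})}
A profile can be checked in polynomial time, so the problem is in NP. The graph $G_\varphi$ has $O(m^2)$ nodes and can be built in polynomial time. We show that it has an NTPNE iff $\varphi$ is satisfiable.

Take an NTPNE. Every triangle contains an inactive node, since otherwise its nodes would be active with two active neighbors each. By Lemma \ref{lemma_guards}, no two inactive Literal Nodes carry opposite literals. We can thus make all of their literals true, and this satisfies every clause.

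Conversely, take a satisfying assignment, and choose in each triangle one node whose literal is true. No two chosen nodes conflict. Make the chosen nodes and the Guards inactive, and all other nodes active. The active nodes form pairs, namely $\{h,\ell\}$ and one pair in each triangle, and each has its partner as its only active neighbor. A chosen node has two active neighbors in its triangle. A Guard $g_{ab}$ has at least two: $h$, and an unchosen node among $a,b$. So this profile is an NTPNE.
\end{proof}

\section{Hardness for Maximum Degree Three}
\label{section_degree}
In this section we strengthen Theorem \ref{theorem_main} by spreading the edges at each Hub or Literal Node over many copies of that node.

\begin{theorem}
For the Single-Neighbor BRP $T$, the problem NTPNE($T$) is NP-complete on graphs of maximum degree 3.
\label{theorem_degree}
\end{theorem}

The copies will lie on paths and cycles, whose equilibria are as follows.

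\begin{lemma}
Let $k\geq1$. The PNEs of a cycle with $3k$ nodes are the $k$-fold repetitions of $000$, $110$, $101$ and $011$. The PNEs of a path with $3k-1$ nodes are the two profiles $x,x,0,x,x,0,\ldots,x,x$ with $x\in\{0,1\}$.
\label{lemma_cycles}
\end{lemma}
\begin{proof}
A node $v$ of degree at most 2 plays its best response iff $N(v)\cup\{v\}$ contains an even number of active nodes. The listed profiles meet this condition. Conversely, the condition gives every three consecutive strategies an even sum, which forces period 3. On the path it also makes the first two strategies equal.
\end{proof}

Each Guard will be replaced by a \textit{Guard Tree}, attached to three outside nodes $u_1,u_2,u_3$. The tree has a center $g$ and, for each $j\in\{1,2,3\}$, three more nodes $p_j,q_j,\ell_j$. Its nodes are incident only to the edges of the paths $g,p_j,q_j,u_j$ and to the edges $\{p_j,\ell_j\}$.

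\begin{lemma}
All nodes of a Guard Tree play their best responses iff $g$ and all $q_j$ are inactive, $s_{\ell_j}=s_{p_j}=s_{u_j}$ for all $j$, and $s_{u_1}+s_{u_2}+s_{u_3}\neq1$.
\label{lemma_tree}
\end{lemma}
\begin{proof}
Suppose that all nodes of the tree play their best responses. The leaf $\ell_j$ has the same strategy as $p_j$. If $g$ were active, then some $p_j$ would be active, with two active neighbors $g$ and $\ell_j$. So $g$ is inactive. If $q_j$ were active, then $p_j$ would have $s_{p_j}+1$ active neighbors, and neither value of $s_{p_j}$ would be a best response. So $q_j$ is inactive, and its two neighbors $p_j,u_j$ must therefore agree. Since $g$ is inactive, the number of active $p_j$ is not 1.

Conversely, under the stated conditions $\ell_j$ and $p_j$ each have $s_{u_j}$ active neighbors, $q_j$ has 0 or 2, and $g$ does not have exactly one.
\end{proof}

\begin{proof} \textit{(Theorem \ref{theorem_degree})}
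Number the conflicting pairs of $G_\varphi$ as $1,\ldots,k$, and build a graph $H_\varphi$ as follows. Replace each triangle $\{a,b,c\}$ by a cycle $a^1,b^1,c^1,\ldots,a^k,b^k,c^k$. Replace $h$ and $\ell$ by a path with $3k-1$ nodes, and call its nodes in positions $1,4,\ldots,3k-2$ by the names $h^1,\ldots,h^k$. Replace the Guard of the $i$-th pair $\{a,b\}$ by a Guard Tree attached to $h^i,a^i,b^i$. This takes polynomial time, and $H_\varphi$ has maximum degree 3.

Call a choice of bits for the Hub and the Literal Nodes \textit{admissible} if each triangle has zero or two bits equal to 1, and $s_h+s_a+s_b\neq1$ for each conflicting pair $\{a,b\}$. We claim that in both graphs the PNEs correspond to the admissible choices, with the trivial PNE corresponding to the all-zero choice.

In $G_\varphi$, all Guards are inactive in every PNE, by Lemma \ref{lemma_guards}. A profile with inactive Guards is a PNE exactly when $s_\ell=s_h$ and its bits are admissible.

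In $H_\varphi$, all the nodes $q_j$ are inactive in every PNE, by Lemma \ref{lemma_tree}. When they are inactive, the nodes of the path and the cycles play their best responses iff the path and each cycle is a PNE on its own. By Lemma \ref{lemma_cycles}, such profiles are given by one bit for each Hub or Literal Node, shared by all its copies, with zero or two 1's in each triangle. By Lemma \ref{lemma_tree}, they extend to the Guard Trees iff $s_h+s_a+s_b\neq1$ for each conflicting pair. The extension is unique, and it is zero when all the bits are zero.

This proves the claim. So $H_\varphi$ has an NTPNE iff $G_\varphi$ has one, that is, iff $\varphi$ is satisfiable.
\end{proof}

On graphs of maximum degree 3, only the first four entries of a pattern matter. We obtain the following, which \cite{GN} proves for patterns that share their first fourteen entries with the Single-Neighbor BRP.

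\begin{corollary}
Let $T$ be a BRP that begins with $0,1,0,0$. Then NTPNE($T$) is NP-hard, and it is NP-complete if $T[k]$ can be computed in time polynomial in $k$.
\end{corollary}

Unless P${}={}$NP, neither the degree bound nor this prefix can be reduced. Indeed, as noted in \cite{PP,GN}, alternating patterns are solved by linear algebra. The PNEs for $[0,1,0,1,\ldots]$ are the solutions of $(A+I)s=0$ over $GF(2)$, where $A$ is the adjacency matrix, so Gaussian elimination decides whether a non-trivial one exists. This pattern begins with $0,1,0$, and on graphs of maximum degree 2 it has the same equilibria as the Single-Neighbor BRP.

\end{document}
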